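# Function Values Raise the Worst-Case Order of the Symmetric Rank-one Method with Rare Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified secant equations add a weighted function-value term to the gradient difference. We determine the effect of this term on the order of convergence of the line search symmetric rank-one (SR1) method in $n\ge2$ variables. We consider $C^4$ functions and runs that converge to a minimizer with positive definite Hessian. Restarts, forced by the usual denominator test or by loss of positive definiteness, are assumed to have density zero. With the weight 3 of Zhang, Deng and Chen, every such run has $R$-order at least the root $\sigma_n>1$ of $t^{n+1}=t^{n-1}+2$. This exceeds the classical secant order $\tau_n$, the positive root of $t^{n+1}=t^n+1$. If the third derivative at the minimizer is nonzero and the threshold of the test is small enough, then $\sigma_n$ is the exact worst-case order, whereas every other constant weight gives exactly $\tau_n$. These orders are attained on open sets of initial data. Neither linear independence of the steps nor boundedness of the matrices is assumed.

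**Keywords:** Unconstrained minimization, Symmetric rank-one update, Modified secant equation, Function values, $R$-order.

## 1. Introduction

Let $n\ge 2$ and let $f$ be a smooth function. A quasi-Newton method for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

searches along $d_k=-B_k^{-1}g_k$, where $g_k=\nabla f(x_k)$. The next matrix is usually made to satisfy $B_{k+1}s_k=y_k$, where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The line search also computes values of $f$, and these can be put to use through the equation

$$B_{k+1}s_k=\tilde y_k,\qquad \tilde y_k=y_k+\theta_k\frac{\psi_k}{s_k^Ts_k}s_k,\qquad \psi_k=2\big(f(x_k)-f(x_{k+1})\big)+(g_k+g_{k+1})^Ts_k. \tag{2}$$

Several weights have been proposed. Zhang et al. (1999) take $\theta_k=3$, Wei et al. (2006) take $\theta_k=1$, and the weight 2 appears in Biglari et al. (2011). Related updates were given by Yuan and Byrd (1995). The convergence theory, for example Yabe et al. (2007), shows that methods of this kind retain the superlinear convergence of the unmodified ones. In one variable it is classical that cubic interpolation raises the order from $1.618$ to $2$. We know of no proof that eq.(2) raises the order of a quasi-Newton method in several variables.

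For the SR1 update, Conn et al. (1991) proved convergence of the matrices when the steps are uniformly linearly independent and the denominators pass a test. Khalfan et al. (1993) replaced independence by boundedness and positive definiteness of the matrices. They obtained $\|x_{k+j}-x_*\|=O(\|x_k-x_*\|^{j/n})$ for $j>n$, and the $R$-order that follows from this estimate is at most $\exp(1/(en))$. Modarres et al. (2010) combined SR1 with restarts and the weight $\theta_k=\operatorname{sgn}\psi_k$. They stated the same rate as Khalfan et al., which leaves open whether the function values gain anything.

We answer this question. Define $\tau_n,\sigma_n>1$ by

$$\tau_n^{n+1}=\tau_n^n+1,\qquad \sigma_n^{n+1}=\sigma_n^{n-1}+2. \tag{3}$$

Consider a $C^4$ function and runs that converge to a nondegenerate minimizer $x_*$ with restarts of density zero. We prove that bounded weights give $R$-order at least $\tau_n$, and that the weight 3 gives at least $\sigma_n$. If $\nabla^3f(x_*)\ne0$ and the threshold of the denominator test is small enough, the worst-case order is exactly $\sigma_n$ for the weight 3. It is then exactly $\tau_n$ for every other constant weight and for $\operatorname{sgn}\psi_k$.

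| $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\exp(1/(en))$ | 1.202 | 1.130 | 1.096 | 1.076 |
| $\tau_n$ | 1.466 | 1.380 | 1.325 | 1.285 |
| $\sigma_n$ | 1.521 | $\sqrt2$ | 1.348 | 1.302 |

More generally, let $f$ be $C^{p+1}$ and let its first nonzero Taylor term beyond the quadratic one have degree $p$. Under the same conditions on the runs and the threshold, $p/(p-2)$ is the only constant weight that raises the worst-case order. The published weights 3, 2 and 1 thus correspond to $p=3$, $p=4$ and $p\to\infty$.

The number $\tau_n$ is the classical benchmark. It is the order guaranteed for the sequential secant method with uniformly independent steps (Ortega and Rheinboldt, 1970). Griewank et al. (2008) attained it without independence for an adjoint Broyden method for nonlinear equations. We have $\tau_n<\sigma_n<\tau_{n-1}$. The order $\tau_{n-1}$ is attained by the BFGS method of Kumada et al. (2026), but that result needs exact extreme generalized eigenpairs of the Hessian at each iteration. In our runs, all iterations outside a set of density zero use one function value and one gradient.

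Section 2 states the algorithm. Section 3 proves the lower bounds on the order, and Section 4 proves that they are attained.

## 2. Description of algorithm

### Weighted SR1 Algorithm (WSR1)

*Step 0.* Choose $x_0$, a symmetric positive definite $B_0$, and constants $\rho\in(0,1)$, $\delta_1\in(0,\frac12)$, $\delta_2\in(\delta_1,1)$. Set $k=0$.

*Step 1.* If $g_k=0$, stop. Otherwise put $d_k=-B_k^{-1}g_k$.

*Step 2.* Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta_1\alpha_kg_k^Td_k, \tag{4}$$

$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge\delta_2g_k^Td_k. \tag{5}$$

Take $\alpha_k=1$ whenever this is admissible.

*Step 3.* Choose a weight $\theta_k$ and compute $\tilde y_k$ from eq.(2).

*Step 4.* If

$$|(\tilde y_k-B_ks_k)^Ts_k|\ge\rho\,\|\tilde y_k-B_ks_k\|\,\|s_k\|, \tag{6}$$

put

$$B_{k+1}=B_k+\frac{(\tilde y_k-B_ks_k)(\tilde y_k-B_ks_k)^T}{(\tilde y_k-B_ks_k)^Ts_k}, \tag{7}$$

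with $B_{k+1}=B_k$ when $\tilde y_k=B_ks_k$.

*Step 5.* If eq.(6) fails, or the matrix in eq.(7) is not positive definite, let $B_{k+1}$ be any symmetric positive definite matrix. Iteration $k$ is then called a *restart*.

*Step 6.* Increase $k$ by one and return to Step 1.

**Remark 1** Step 5 covers both skipping the update and resetting to a scaled identity. Eq.(6) is the test used by Conn et al. (1991) and Khalfan et al. (1993). Modarres et al. (2010) use it in their analysis, but their algorithm tests the inverse matrix and also restarts on the sign of a denominator. Our statements about their weight refer to the WSR1 Algorithm.

## 3. Convergence Rate of WSR1 Algorithm

We make the following assumptions.

- (i) For an integer $p\ge3$, $f$ is $C^{p+1}$ near a point $x_*$ at which $\nabla f(x_*)=0$ and $A=\nabla^2f(x_*)$ is positive definite. The derivatives of orders $3,\dots,p-1$ vanish at $x_*$. (For $p=3$ the last condition is empty.)
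- (ii) The sequence $\{x_k\}$ is infinite and converges to $x_*$, and the weights are bounded.
- (iii) The number $\nu(k)$ of restarts among the first $k$ iterations is $o(k)$.

Let $P$ be the Taylor term of degree $p$ at $x_*$, and let $\kappa$ be the condition number of $A$. Put

$$e_k=\|x_k-x_*\|,\qquad m=p-2,\qquad\theta_*=p/m.$$

The $R$-order of the run is $\liminf_k(\log(1/e_k))^{1/k}$. Define $\tau,\sigma>1$ by

$$\tau^n(\tau-1)=m,\qquad \sigma^{n-1}(\sigma^2-1)=2m. \tag{8}$$

For $p=3$ these are $\tau_n$ and $\sigma_n$. Since $\sigma^n(\sigma-1)=2m\sigma/(\sigma+1)>m$, we have $\sigma>\tau$. We call the weights *tuned* if

$$(\theta_k-\theta_*)\,\psi_k/\|s_k\|^2=O(e_k^{m+3/4}). \tag{9}$$

The main example is $\theta_k\equiv\theta_*$.

All proofs are carried out in the variables $A^{1/2}(x-x_*)$. Thus $x_*=0$ and, up to a constant,

$$f(x)=\tfrac12\|x\|^2+R(x),\qquad \nabla^2R(x)=\nabla^2P(x)+O(\|x\|^{m+1}).$$

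The number $\psi_k$, the Wolfe conditions and eq.(7) are invariant under this change. The correction in eq.(2) becomes $\theta_k\psi_kGs_k/(s_k^TGs_k)$ with $G=A^{-1}$. The product of norms in eq.(6) changes by a factor between $\kappa^{-1/2}$ and $\kappa^{1/2}$. In the new variables we write

$$E_k=B_k-I,\quad u_k=-\frac{s_k}{\|s_k\|},\quad z_k=\frac{s_k-\tilde y_k}{\|s_k\|},\quad r_k=z_k-E_ku_k,\quad\lambda_k=r_k^Tu_k,$$

$$\varepsilon_k=e_k^m,\qquad \zeta_k=e_k^{m-1}e_{k+1}+e_k^{m+1}.$$

If iteration $k$ is not a restart, put $v_k=r_k/\lambda_k$, or $v_k=u_k$ when $r_k=0$. Then

$$E_{k+1}=E_k+\lambda_kv_kv_k^T,\qquad E_{k+1}u_k=z_k,\qquad v_k^Tu_k=1,\qquad\|v_k\|\le\sqrt\kappa/\rho. \tag{10}$$

Since $f(x_k)$ decreases, Assumptions (i) and (ii) give $e_l\le2e_k$ for all large $k$ and all $l\ge k$.

The first lemma shows that the weight $\theta_*$ removes the leading secant error in the single direction $u_k$. For $p=3$ this is the accuracy property that motivated Zhang et al. (1999).

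**Lemma 1** Suppose that Assumption (i) holds, the weights are bounded, $e_k$ is small and $e_{k+1}\le2e_k$. Then

$$\psi_k/\|s_k\|^2=-m\varepsilon_kP(u_k)+O(\zeta_k), \tag{11}$$

$$z_k=\varepsilon_k\Big(\nabla P(u_k)-m\theta_kP(u_k)\frac{Gu_k}{u_k^TGu_k}\Big)+O(\zeta_k)=O(\varepsilon_k), \tag{12}$$

$$u_k^Tz_k=m(\theta_*-\theta_k)\varepsilon_kP(u_k)+O(\zeta_k)=(\theta_k-\theta_*)\psi_k/\|s_k\|^2+O(\zeta_k). \tag{13}$$

**Proof 1** Let $x(t)=tx_k+(1-t)x_{k+1}$ for $0\le t\le1$. Since $\|u_k-x_k/e_k\|\le2e_{k+1}/e_k$, we have $x(t)=te_ku_k+O(e_{k+1})$. Hence

$$\nabla^2R(x(t))=t^m\varepsilon_k\nabla^2P(u_k)+O(\zeta_k).$$

The fundamental theorem of calculus and an integration by parts give

$$\frac{s_k-y_k}{\|s_k\|}=\int_0^1\nabla^2R(x(t))u_k\,dt,\qquad \frac{\psi_k}{\|s_k\|^2}=\int_0^1(1-2t)\,u_k^T\nabla^2R(x(t))u_k\,dt.$$

The three formulas now follow from $\int_0^1(1-2t)t^m\,dt=-m/((m+1)p)$ and Euler's identities $\nabla^2P(u)u=(m+1)\nabla P(u)$ and $u^T\nabla P(u)=pP(u)$. $\square$

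The next lemma is a standard estimate in the manner of Dennis and Moré (1974).

**Lemma 2** Under Assumption (i) there is $c>0$ such that $\alpha_k=1$ whenever $e_k\le c$ and $\chi_k:=\|E_kd_k\|/\|d_k\|\le c$. If Assumption (ii) also holds, then $\chi_k=O(\|r_k\|+\varepsilon_k)$ and, for some $C$ and all large $k$,

$$e_{k+1}\le C\min\{1,\|r_k\|+\varepsilon_k\}\,e_k. \tag{14}$$

**Proof 2** We have $d_k+E_kd_k=-g_k$ and $g_k=x_k+O(\varepsilon_ke_k)$. If $\chi_k\le\frac12$, then $\|d_k\|\le2\|g_k\|$, and so

$$x_k+d_k=O\big((\chi_k+\varepsilon_k)e_k\big).$$

As $c\to0$, the numbers $f(x_k+d_k)-f(x_k)$, $g_k^Td_k$ and $\nabla f(x_k+d_k)^Td_k$, divided by $e_k^2$, therefore tend uniformly to $-\frac12$, $-1$ and $0$. Thus the unit step satisfies eq.(4) and eq.(5) when $c$ is small.

Next, $\chi_k=\|E_ku_k\|\le\|r_k\|+O(\varepsilon_k)$ by eq.(12). If $\chi_k\le c$, the displayed estimate applies to $x_{k+1}$. If $\chi_k>c$, then $e_{k+1}\le2e_k\le2\chi_ke_k/c$. Together with $e_{k+1}\le 2e_k$, this proves eq.(14). $\square$

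By eq.(14), it remains to bound a product of SR1 denominators. The following lemma does so with a constant that does not depend on the initial matrix.

**Lemma 3** Let $N>n$ and $K\ge1$. For $0\le i<N$, let $u_i,v_i\in\mathbb R^n$ satisfy $\|u_i\|=1$, $v_i^Tu_i=1$ and $\|v_i\|\le K$. Let $F_0$ be symmetric, let $F_{i+1}=F_i+\mu_iv_iv_i^T$, and put $\hat z_i=F_{i+1}u_i$. Suppose that $1\ge w_0\ge\dots\ge w_{N-1}>0$ and

$$\|\hat z_j\|\le Kw_j,\qquad |u_i^T\hat z_j|\le Kw_iw_j\qquad(i\le j). \tag{15}$$

Then, with $C$ depending only on $n$, $N$ and $K$,

$$\prod_{i=0}^{N-1}\min\{1,|\mu_i|\}\le C\prod_{i=0}^{N-n-1}w_i^2, \tag{16}$$

and at most $n$ of the numbers $|\mu_i|$ exceed $Cw_0$.

**Proof 3** Write $\mathrm{sv}_i$ for the $i$th largest singular value. We use two standard inequalities (Horn and Johnson, 1991, Section 3.3):

$$\mathrm{sv}_{h+i}(X+Y)\le \mathrm{sv}_i(Y)\ \text{ if }\operatorname{rank}X\le h,\qquad \prod_{i\le l}\mathrm{sv}_i(XY)\le\prod_{i\le l}\mathrm{sv}_i(X)\,\mathrm{sv}_i(Y).$$

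Let $L$ be the unit lower triangular matrix with $L_{ji}=v_i^Tu_j$ for $j\ge i$, and put $M=L\operatorname{diag}(\mu_i)L^T$. Since $\|L^{-1}\|\le C$, the $i$th largest of the $|\mu_j|$ is at most $C\,\mathrm{sv}_i(M)$. For $i\le j$,

$$M_{ij}=u_j^T(F_{i+1}-F_0)u_i=\hat z_i^Tu_j-u_i^TF_0u_j.$$

So $M$ is the middle matrix in the compact SR1 representation of Byrd et al. (1994). Let $U$ and $Z$ have columns $u_i$ and $\hat z_i$, and let $S$ be the symmetric matrix with $S_{ij}=u_i^T\hat z_j$ for $i\le j$. Then

$$M=U^TZ+Z^TU-U^TF_0U-S. \tag{17}$$

Choose orthonormal coordinates in which $F_0=\operatorname{diag}(\phi_1,\dots,\phi_n)$, and let $U_l,Z_l$ be the rows of $U,Z$. Suppose that $|\phi_l|>1$ for exactly $h$ indices. For each of them we complete the square:

$$U_l^TZ_l+Z_l^TU_l-\phi_lU_l^TU_l=-\phi_l(U_l-Z_l/\phi_l)^T(U_l-Z_l/\phi_l)+Z_l^TZ_l/\phi_l.$$

The first terms on the right add up to a matrix $M_1$ of rank at most $h$.

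Put $W=\operatorname{diag}(w_i)$. Let $Y$ consist of the other $n-h$ rows of $U$, followed by the rows of $W$. By eq.(15), $ZW^{-1}$ and $W^{-1}SW^{-1}$ are bounded. Hence eq.(17) takes the form

$$M=M_1+Y^TXY,\qquad\|X\|\le C.$$

We have $\|Y\|\le C$, and $\mathrm{sv}_{n-h+i}(Y)\le w_{i-1}$ for $1\le i\le N-n$. Therefore

$$\prod_{i=h+1}^{N}\mathrm{sv}_i(M)\le\prod_{i=1}^{N-h}\mathrm{sv}_i(Y^TXY)\le C\prod_{i=1}^{N-h}\mathrm{sv}_i(Y)^2\le C\prod_{i=0}^{N-n-1}w_i^2.$$

This bounds the product of the $N-h$ smallest $|\mu_i|$. The other factors in eq.(16) are at most 1. Finally, $\mathrm{sv}_{n+1}(M)\le C\,\mathrm{sv}_{n-h+1}(Y)\le Cw_0$. $\square$

We can now prove the rate of convergence.

**Theorem 1** Let $\{x_k\}$ be generated by the WSR1 Algorithm under Assumptions (i)-(iii).

(a) The $R$-order is at least $\tau$.

(b) If the weights are tuned and $p\in\{3,4\}$, the $R$-order is at least $\sigma$.

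(c) If the weights are tuned and $p$ is arbitrary, the $R$-order is at least a number $\tau'>\tau$ that depends only on $n$ and $p$.

**Proof 4** Fix $N>n$. Take $N$ consecutive late iterations without a restart, and number them $0,\dots,N-1$ for the moment. Constants may depend on $N$, but not on the position of this block.

We first absorb the term $\varepsilon_k$ of eq.(14) into the denominators. Let $\iota_i=1$ if $\lambda_i\ge0$, and $\iota_i=-1$ otherwise. Put

$$\mu_i=\lambda_i+\iota_i\varepsilon_i,\qquad F_i=E_i-\sum_{l=i}^{N-1}\iota_l\varepsilon_lv_lv_l^T.$$

By eq.(10), $F_{i+1}=F_i+\mu_iv_iv_i^T$ and

$$\hat z_i=F_{i+1}u_i=z_i+O(\varepsilon_{i+1})=z_i+O(\zeta_i). \tag{18}$$

Also $|\mu_i|=|\lambda_i|+\varepsilon_i$ and $\|r_i\|=O(|\lambda_i|)$. Hence, whenever the $w_i$ satisfy the hypotheses of Lemma 3, Lemmas 2 and 3 give

$$e_N\le Ce_0\prod_{i=0}^{N-n-1}w_i^2. \tag{19}$$

Fix $t>1$. For part (a) put $\gamma=m$. For tuned weights put

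$$\gamma=\min\Big\{\frac{2mt}{1+t},\ m-1+t,\ m+\frac34\Big\}. \tag{20}$$

In both cases $m\le\gamma\le2mt/(1+t)\le\min\{2m,mt\}$. Suppose that $b>0$ and $e_i\le\exp(-bt^i)$ for $0\le i<N$. We choose

$$w_i=\exp(-\gamma bt^i/2)\quad(i\le N-2),\qquad w_{N-1}=w_{N-2}.$$

Eq.(12) and eq.(18) give $\|\hat z_j\|\le C\exp(-mbt^j)$. We check eq.(15), with $K$ independent of $b$.

- Since $\gamma\le2m$, we have $\|\hat z_j\|\le Cw_j$.
- For $i<j$, we have $w_iw_j\ge\exp(-\gamma b(t^{j-1}+t^j)/2)\ge\exp(-mbt^j)$.
- For $i=j=N-1$, we have $w_j^2\ge\exp(-mbt^j)$ because $\gamma\le mt$.
- For $i=j\le N-2$, the bound is immediate when $\gamma=m$. For tuned weights, eq.(9), eq.(13) and eq.(18) give $|u_j^T\hat z_j|\le C(e_j^{m-1}e_{j+1}+e_j^{m+3/4})\le Cw_j^2$.

So eq.(19) yields a constant $C_N>0$ such that

$$\log\frac1{2e_N}\ge b+\gamma b\,\frac{t^{N-n}-1}{t-1}-C_N. \tag{21}$$

Now assume that

$$\gamma>t^n(t-1), \tag{22}$$

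and choose $N$ with $\gamma(t^{N-n}-1)\ge t^N(t-1)$. If $b\ge C_N$, the right side of eq.(21) is at least $bt^N$.

We return to the original numbering and put $\hat a_k=\inf_{l\ge k}\log(1/e_l)$. This sequence is nondecreasing and tends to infinity, and $\hat a_k\ge\log(1/(2e_k))$ for large $k$. Take a large $k_0$ with $\hat a_{k_0}\ge C_Nt^N$.

Suppose that $k\ge k_0$ and that iterations $k,\dots,l-1$ contain no restart. With $b=\hat a_kt^{-N}$, monotonicity gives $\hat a_{k+i}\ge bt^i$ for $i\le N$. We apply eq.(21) to the blocks starting at $k,k+1,\dots$, with parameters $b,bt,\dots$. This extends the inequality up to $i=l-k$, so that $\hat a_l\ge\hat a_kt^{l-k-N}$.

The restarts divide the iterations between $k_0$ and $k$ into at most $\nu(k)+1$ such stretches. Hence

$$\hat a_k\ge\hat a_{k_0}\,t^{\,k-k_0-(N+1)(\nu(k)+1)}.$$

By Assumption (iii), the $R$-order is at least $t$ for every $t>1$ that satisfies eq.(22).

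For $\gamma=m$, eq.(22) means $t<\tau$, which proves (a). For tuned weights, eq.(22) holds at $t=\tau$ and hence at some $\tau'>\tau$, which proves (c).

If $m\le2$, then $\sigma<1.8$ by eq.(8). For $1<t\le\sigma$ it follows that

$$\frac{2mt}{1+t}-m=\frac{m(t-1)}{t+1}<\min\Big\{t-1,\frac34\Big\}. \tag{23}$$

In this range $\gamma=2mt/(1+t)$, and eq.(22) means $t<\sigma$. This proves (b). $\square$

**Corollary 1** Under Assumptions (i)-(iii), $\alpha_k=1$ outside a set of iterations of density zero. If there are finitely many restarts, then $e_{k+n+1}=O(e_k^{p-1})$, so the convergence is at least $(n+1)$-step quadratic.

**Proof 5** On a late block without a restart that starts at $k$, eq.(15) holds with all $w_i=e_k^{m/2}$. For $N=n+1$, eq.(19) gives the second claim. For any fixed $N$, Lemma 2 and the last assertion of Lemma 3 show that a sufficiently late block of this kind has at most $n$ non-unit steps. By Assumption (iii), the non-unit steps have upper density at most $n/N$. Since $N$ is arbitrary, the first claim follows. $\square$

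**Remark 2** The weights can be tuned without knowing $p$. Put

$$\theta_k=1+\frac2{m_k},\qquad m_k=\max\Big\{1,\Big\lfloor\frac{\log(|\psi_k|/\|s_k\|^2)}{\log\|g_k\|}+\frac14\Big\rfloor\Big\},$$

with $m_k=1$ if $\psi_k=0$ or $\|g_k\|\ge1$. Let Assumptions (i) and (ii) hold, and let $k$ be large with $\psi_k\ne0$. Then $m_k\ge m$ by eq.(11). If $m_k=m$, then $\theta_k=\theta_*$. If $m_k>m$, then $|\psi_k|/\|s_k\|^2\le\|g_k\|^{m+3/4}$. Thus eq.(9) holds.

## 4. Sharpness of the Convergence Rate

Let Assumption (i) hold with $P\not\equiv0$, and fix $\Theta\ge3$. We compare two cases.

- (U) The weights satisfy $|\theta_k|\le\Theta$ and $|\theta_k-\theta_*|\ge1/\Theta$ for all $k$. They may be chosen adaptively.
- (T) $\theta_k\equiv\theta_*$, and either $p=3$, or $p=4$ and $P$ is not a multiple of $\|x-x_*\|^4$ in the original variables.

In the normalized variables, put

$$\Phi(u)=\nabla P(u)-pP(u)\frac{Gu}{u^TGu}=(u^TGu)^{p/2}\,\nabla\frac{P(u)}{(u^TGu)^{p/2}}.$$

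Then $u^T\Phi(u)=0$. In case (T), $P$ is not a multiple of $(u^TGu)^{p/2}$, so $\Phi\not\equiv0$.

The steps of the runs that we construct stay close to a cycle of $n+2$ lines. This configuration is known in geometry as a Napier cycle (Im Hof, 1990).

**Lemma 4** Put $c_0=1/(2\cos\frac{\pi}{n+2})\in(\frac12,1)$. There are unit vectors $\bar u_j\in\mathbb R^n$, $j\in\mathbb Z$, such that

$$\bar u_{j+n+2}=-\bar u_j,\qquad\bar u_j^T\bar u_{j+1}=-c_0,\qquad\bar u_i^T\bar u_j=0\quad(2\le|i-j|\le n).$$

Any $n$ consecutive vectors are independent, and $P(\bar u_j)\ne0$ for all $j$. If $\Phi\not\equiv0$, we may also require $\bar u_{j-1}^T\Phi(\bar u_j)\ne0$ for all $j$.

**Proof 6** Let $J$ be the cyclic shift of the coordinates of $\mathbb R^{n+2}$ with one sign reversed, so that $J^{n+2}=-I$. The matrix $\Gamma=I-c_0(J+J^T)$ has eigenvalues $1-2c_0\cos\frac{(2l+1)\pi}{n+2}$, $0\le l\le n+1$. It is therefore positive semidefinite of rank $n$.

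Identify the range of $\Gamma$ with $\mathbb R^n$ and put $\bar u_j=\Gamma^{1/2}J^j(1,0,\dots,0)^T$. The displayed relations follow. The Gram matrix of $n$ consecutive vectors is tridiagonal, with least eigenvalue $1-2c_0\cos\frac\pi{n+1}>0$.

It remains to rotate the cycle. The functions $P(Q\bar u_j)$ and $(Q\bar u_{j-1})^T\Phi(Q\bar u_j)$ are real analytic in $Q$ on the connected group $SO(n)$, and there are finitely many of them up to sign. The former are not identically zero because $P\not\equiv0$. For the latter, take a unit vector $u$ with $\Phi(u)\ne0$. Choose $Q$ so that $Q\bar u_j=u$ and the component of $Q\bar u_{j-1}$ orthogonal to $u$ is a multiple of $\Phi(u)$. This gives a nonzero value. Hence almost every $Q$ has the required properties. $\square$

The next theorem makes no assumption on the iterates.

**Theorem 2** Let Assumption (i) hold with $P\not\equiv0$, and let $\rho\le1/(2\sqrt\kappa)$. Every neighborhood of $(x_*,A)$ contains a nonempty open set $\Omega$ of initial pairs $(x_0,B_0)$ with the following property. In case (U) and in case (T), the WSR1 Algorithm started in $\Omega$ takes unit steps, never restarts, and satisfies $(x_k,B_k)\to(x_*,A)$. Moreover,

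$$\lim_{k\to\infty}\big(\log(1/e_k)\big)^{1/k}=\begin{cases}\tau&\text{in case (U)},\\ \sigma&\text{in case (T)}.\end{cases} \tag{24}$$

**Proof 7** We use a large parameter $\Lambda$. The constants in $O(\cdot)$ and $\asymp$ do not depend on $\Lambda$, the iteration indices or the run. The symbol $o(\cdot)$ refers to $\Lambda\to\infty$, with the same uniformity.

*The comparison sequence.* Put $\gamma=\sigma^n(\sigma-1)$. Then

$$\gamma(1+1/\sigma)=2m,\qquad m<\gamma<m\sigma. \tag{25}$$

Let $\bar a_i=\sigma^i$ for $-n\le i\le n$. For $i\ge n$ define

$$\bar a_{i+1}=\bar a_i+m\bar a_{i-n}\ \text{ in case (U)},\qquad \bar a_{i+1}=\bar a_{i-1}+2m\bar a_{i-n}\ \text{ in case (T)}. \tag{26}$$

In case (T) we have $\bar a_i=\sigma^i$. In case (U), comparison with the solution $\tau^i$ gives $\bar a_i\asymp\tau^i$. Put $\bar b_i=\bar a_{i+1}-\bar a_i$. For $i\ge0$,

$$\bar b_i\asymp\bar a_i,\qquad m\bar a_{i-n+1}-\bar b_i\asymp\bar a_i,\qquad\bar b_{i+1}-\bar b_i\asymp\bar a_i. \tag{27}$$

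In case (T) this follows from $\bar b_i=\gamma\sigma^{i-n}$ and eq.(25). In case (U), the three quantities are positive for $i<n$ by eq.(25). For $i\ge n$ they equal $m\bar a_{i-n}$, $m\bar b_{i-n}$ and $m\bar b_{i-n}$.

*The initial set.* Put $\xi_i=x_i/e_i$ for $i\ge0$. For $j<0$ define

$$\xi_j=u_j=\bar u_j,\qquad e_j=\exp(-\Lambda\sigma^j),\qquad\varepsilon_j=e_j^m.$$

Let $D=\operatorname{diag}(e_{-n}^\gamma,\dots,e_{-1}^\gamma)$, with indices $-n,\dots,-1$. We define $\Omega$ by

$$\tfrac12<e_0\exp\Lambda<2,\qquad\|\xi_0-\bar u_0\|<1/\Lambda,\qquad|u_h^TE_0u_j-D_{hj}|<\tfrac12e_{-1}^\gamma\quad(-n\le h,j\le-1). \tag{28}$$

This set is open and nonempty, and it shrinks to $(0,I)$ as $\Lambda\to\infty$.

For $-n\le h\le j$, put $S_{hj}=u_h^TE_0u_j$ if $j<0$, and $S_{hj}=u_h^Tz_j$ if $j\ge0$. Since $\gamma>m$, we have $S_{hj}=o(\varepsilon_j)$ for $j<0$. Finally, put

$$\ell_i=u_{i-n}^TE_iu_{i-n},\qquad a_i=\log(1/e_i),\qquad b_i=\log(1/|\ell_i|).$$

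*The induction hypothesis.* Let $\delta>0$ be small, depending only on the cycle and on $f$. Assume that the first $k$ iterations take unit steps without a restart, and that for $0\le i\le k$:

- (H1) $|a_i-\Lambda\bar a_i|\le\sqrt\Lambda\,\bar a_i$ and $|b_i-\Lambda\bar b_i|\le\sqrt\Lambda\,\bar a_i$.
- (H2) $\xi_i$ is within $\delta$ of $\pm\bar u_i$, and $u_{i-1}$ is within $\delta$ of $\pm\bar u_{i-1}$.
- (H3) $|u_h^TE_iu_j-S_{hj}|\le\varepsilon_j$ for $i-n\le h\le j\le i-1$.

For $k=0$ this follows from eq.(28). We prove it for $k+1$ when $\Lambda$ exceeds a bound independent of $k$.

Put $\omega_i=|\ell_i|+\varepsilon_{i-n+1}/|\ell_i|$ for $0\le i\le k$. By (H1) and eq.(27), there is $c>0$ such that

$$\omega_i\le\exp(-c\Lambda\bar a_i),\qquad\text{and hence}\qquad\sum_{i=0}^k\omega_i=o(1). \tag{29}$$

In the same way, $|\ell_i|=o(|\ell_{i-1}|)$ for $1\le i\le k$, and $e_i=o(e_{i-1})$ for $-n<i\le k$. In particular, Lemma 1 gives $S_{hj}=O(\varepsilon_j)$ for $0\le j<k$.

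*Part 1: one iteration.* Let $0\le i\le k$. By (H2), the vectors $u_{i-n},\dots,u_{i-1}$ form a basis with a bounded dual basis. Let $q_i$ be the dual vector of $u_{i-n}$. Then (H3) gives

$$E_i=\ell_iq_iq_i^T+O(\varepsilon_{i-n+1}),\qquad E_iu_j=O(\varepsilon_j)\quad(i-n\le j<i). \tag{30}$$

Since $q_i$ is orthogonal to $u_{i-n+1},\dots,u_{i-1}$, its direction is within $O(\delta)$ of $\pm\bar u_{i+1}$. For small $\delta$, the ratio $|q_i^T\xi_i|/\|q_i\|$ therefore exceeds a fixed number larger than $\frac12$.

As $E_i=o(1)$, Lemma 2 shows that the unit step is taken. Thus $B_ix_{i+1}=E_ix_i-\nabla R(x_i)$, and

$$x_{i+1}=\ell_ie_i\big((q_i^T\xi_i)q_i+O(\omega_i)\big),\qquad e_{i+1}\asymp|\ell_i|e_i,\qquad u_i=\xi_i+O(\omega_i). \tag{31}$$

Lemma 1 now applies to iteration $i$. With eq.(30) it gives

$$r_i=-\ell_i\big((q_i^Tu_i)q_i+O(\omega_i)\big),\qquad\lambda_i=-\ell_i\big((q_i^Tu_i)^2+O(\omega_i)\big). \tag{32}$$

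Hence $|\lambda_i|\ge\frac12\|r_i\|$, which implies eq.(6) in the original variables. Also $E_{i+1}=E_i+O(|\ell_i|)=o(1)$, so there is no restart.

*Part 2: the directions.* Put $\omega_{-1}=1/\Lambda$, and $\omega_j=0$ for $j<-1$. By eq.(28), eq.(31) and Lemma 4,

$$\xi_h^T\xi_j=O(\omega_{h-1}+\omega_j)\qquad(h\le k+1,\ \ 2\le h-j\le n).$$

For $0\le i\le k$, both $\xi_{i+1}$ and $\xi_{i-n-1}$ are thus almost orthogonal to the $n-1$ uniformly independent vectors $\xi_{i-n+1},\dots,\xi_{i-1}$. It follows that

$$\xi_{i+1}=\pm\xi_{i-n-1}+O(\omega_{i-n-1}+\dots+\omega_i).$$

Summing along a residue class modulo $n+2$ and using eq.(29), we get $\xi_i=\pm\bar u_i+o(1)$ for all $i\le k+1$. With eq.(31), this proves (H2) for $k+1$.

*Part 3: the matrix entries.* Let $1\le i\le k+1$ and $i-n\le h\le j\le i-1$. By eq.(10),

$$u_h^TE_iu_j=S_{hj}+\sum_{l=\max\{j+1,0\}}^{i-1}\frac{(r_l^Tu_h)(r_l^Tu_j)}{\lambda_l}. \tag{33}$$

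The sum has fewer than $n$ terms, and $l-n<h\le j<l$ in each of them. By symmetry and eq.(30),

$$r_l^Tu_h=z_l^Tu_h-u_l^TE_lu_h=O(\varepsilon_h),$$

and likewise $r_l^Tu_j=O(\varepsilon_j)$. So the $l$th term is $O(\varepsilon_h\varepsilon_j/|\ell_l|)=O(\omega_l\varepsilon_j)$. Therefore

$$u_h^TE_iu_j=S_{hj}+o(\varepsilon_j). \tag{34}$$

This proves (H3) for $k+1$. Eq.(34) also holds trivially for $i=0$.

*Part 4: the leading entry.* Let $1\le i\le k+1$ and $j=i-n$. Since $n\ge2$, the term $l=i-1$ occurs in eq.(33) with $h=j$. Separating it, we get

$$\ell_i=S_{jj}+\frac{(r_{i-1}^Tu_j)^2}{\lambda_{i-1}}+o\big(\varepsilon_j^2/|\ell_{i-1}|\big). \tag{35}$$

Write $u_{i-1}=\sum_{h=j-1}^{i-2}\beta_hu_h$. The coefficients are bounded, and $|\beta_{j-1}|=|q_{i-1}^Tu_{i-1}|\asymp1$. Using $z_{i-1}=o(\varepsilon_j)$ and eq.(34) for $E_{i-1}$, we obtain

$$r_{i-1}^Tu_j=-\beta_{j-1}S_{j-1,j}-\beta_jS_{jj}+o(\varepsilon_j). \tag{36}$$

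Suppose first that $j<0$. The right side of eq.(36) is then $o(\varepsilon_j)$, so $\ell_i=S_{jj}+o(\varepsilon_j^2/|\ell_{i-1}|)$. We have $S_{jj}\asymp e_j^\gamma$ by eq.(28), and $\varepsilon_j^2/e_{j-1}^\gamma=e_j^\gamma$ by eq.(25). Starting from $\ell_0\asymp e_{-n}^\gamma$, we obtain successively

$$b_i=\Lambda\bar b_i+O(1)\qquad(0\le i\le\min\{n-1,k+1\}). \tag{37}$$

Suppose next that $j\ge0$ in case (U). By eq.(13), (H2) and Lemma 4, $|S_{jj}|\asymp\varepsilon_j$. Hence eq.(34) gives

$$|\ell_i|\asymp\varepsilon_{i-n}. \tag{38}$$

Suppose finally that $j\ge0$ in case (T). Then $S_{jj}=O(\zeta_j)=o(\varepsilon_j)$ by eq.(13). Since $j+1\le k$, (H1) and eq.(25) give

$$\log\frac1{\zeta_j}=\big(\min\{m-1+\sigma,\,m+1\}+o(1)\big)\Lambda\sigma^j,\qquad\log\frac{|\ell_{i-1}|}{\varepsilon_j^2}=(\gamma+o(1))\Lambda\sigma^j.$$

By eq.(23), the minimum exceeds $\gamma$. Thus $S_{jj}=o(\varepsilon_j^2/|\ell_{i-1}|)$. On the other hand, eq.(12) gives

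$$S_{j-1,j}=\varepsilon_ju_{j-1}^T\Phi(u_j)+O(\zeta_j),$$

so $|S_{j-1,j}|\asymp\varepsilon_j$ by (H2) and Lemma 4. Now eq.(36) shows that the middle term of eq.(35) dominates, and

$$|\ell_i|\,|\ell_{i-1}|\asymp\varepsilon_{i-n}^2. \tag{39}$$

*Part 5: closing the induction.* By eq.(31), $a_{i+1}=a_i+b_i+O(1)$ for $0\le i\le k$. In this part only, let $a_{k+2}$ denote $a_{k+1}+b_{k+1}$. Eq.(28) and eq.(37) give $a_i=\Lambda\bar a_i+O(1)$ for $0\le i\le\min\{n,k+2\}$.

For $n\le i\le k+1$, eq.(38) and eq.(39) show that the $a_i$ satisfy the appropriate recurrence in eq.(26), up to an error bounded by a constant $C$. Since $m\ge1$, the numbers $|a_i-\Lambda\bar a_i|+C$ satisfy that recurrence with "$\le$" in place of "$=$". Its coefficients are positive, so comparison with $\bar a_i$ gives

$$|a_i-\Lambda\bar a_i|=O(\bar a_i)\qquad(0\le i\le k+2).$$

Taking a difference, we also get $|b_{k+1}-\Lambda\bar b_{k+1}|=O(\bar a_{k+1})$. For large $\Lambda$ this proves (H1) for $k+1$, and the induction is complete.

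Eq.(24) follows from (H1), and $E_k\to0$ follows from eq.(29) and eq.(30). $\square$

Theorems 1 and 2 together determine the effect of the weight. By the *worst-case order* of a weight rule for a given $f$ we mean the infimum of the $R$-orders of all runs that satisfy Assumptions (ii) and (iii).

**Corollary 2** Let Assumption (i) hold with $P\not\equiv0$, and let $\rho\le1/(2\sqrt\kappa)$. The worst-case order equals $\tau$ for every constant weight other than $p/(p-2)$, and for the rule $\theta_k=\operatorname{sgn}\psi_k$. It is strictly larger for the weight $p/(p-2)$. In particular, if $f$ is $C^4$ and $\nabla^3f(x_*)\ne0$, the worst-case order is $\sigma_n$ for the weight 3 and $\tau_n$ for every other constant weight.

**Proof 8** Theorem 1 gives the lower bounds. Each constant weight other than $\theta_*$ falls under case (U) for some $\Theta$. So does $\operatorname{sgn}\psi_k$, because $\theta_*>1$. For $p=3$, the weight 3 falls under case (T). In each of these cases Theorem 2 provides runs that attain the bound. $\square$

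**Remark 3** In case (T), eq.(35) shows that $\ell_i$ has the sign of $\lambda_{i-1}$ for $i\ge n$. By eq.(32), the denominators therefore alternate in sign, although every $B_i$ is positive definite. A rule that restarts on the sign of the denominator would interrupt these runs. For this reason Step 5 tests positive definiteness itself.

## 5. Conclusion

We have determined the effect of the function-value correction in eq.(2) on SR1, for convergent runs with rare restarts and a small enough threshold in the denominator test. At a nondegenerate minimizer of a $C^4$ function with nonzero third derivative, exactly one constant weight raises the worst-case order, and it raises it from $\tau_n$ to $\sigma_n$. On the runs of Theorem 2, this weight replaces the secant relation $e_{k+1}\asymp e_ke_{k-n}$ by $e_{k+1}\asymp e_{k-1}e_{k-n}^2$.

Assumption (iii) has been verified on the open sets of Theorem 2 and remains a hypothesis for other initial data. We have not determined the exact order for the weight $p/(p-2)$ when $p\ge5$, or when $P$ is a multiple of $\|x-x_*\|^4$.

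## References

- Biglari, F., Hassan, M. A., & Leong, W. J. (2011). New quasi-Newton methods via higher order tensor models. *J. Comput. Appl. Math.*, **235**, 2412-2422.
- Byrd, R. H., Nocedal, J., & Schnabel, R. B. (1994). Representations of quasi-Newton matrices and their use in limited memory methods. *Math. Program.*, **63**, 129-156.
- Conn, A. R., Gould, N. I. M., & Toint, Ph. L. (1991). Convergence of quasi-Newton matrices generated by the symmetric rank one update. *Math. Program.*, **50**, 177-195.
- Dennis, J. E., & Moré, J. J. (1974). A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, **28**, 549-560.
- Griewank, A., Schlenkrich, S., & Walther, A. (2008). Optimal r-order of an adjoint Broyden method without the assumption of linearly independent steps. *Optim. Methods Softw.*, **23**, 215-225.
- Horn, R. A., & Johnson, C. R. (1991). *Topics in Matrix Analysis*. Cambridge University Press.
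- Im Hof, H.-C. (1990). Napier cycles and hyperbolic Coxeter groups. *Bull. Soc. Math. Belg. Sér. A*, **42**, 523-545.
- Khalfan, H. F., Byrd, R. H., & Schnabel, R. B. (1993). A theoretical and experimental study of the symmetric rank-one update. *SIAM J. Optim.*, **3**, 1-24.
- Kumada, J., Marumo, N., & Takeda, A. (2026). Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. arXiv:2612.45875.
- Modarres, F., Hassan, M. A., & Leong, W. J. (2010). Convergence of symmetric rank-one method based on modified quasi-Newton equation. *J. Math. Res.*, **2** (3).
- Ortega, J. M., & Rheinboldt, W. C. (1970). *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press.
- Wei, Z., Li, G., & Qi, L. (2006). New quasi-Newton methods for unconstrained optimization problems. *Appl. Math. Comput.*, **175**, 1156-1188.
- Yabe, H., Ogasawara, H., & Yoshino, M. (2007). Local and superlinear convergence of quasi-Newton methods based on modified secant conditions. *J. Comput. Appl. Math.*, **205**, 617-632.
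- Yuan, Y., & Byrd, R. H. (1995). Non-quasi-Newton updates for unconstrained optimization. *J. Comput. Math.*, **13**, 95-107.
- Zhang, J. Z., Deng, N. Y., & Chen, L. H. (1999). New quasi-Newton equation and related methods for unconstrained optimization. *J. Optim. Theory Appl.*, **102**, 147-167.
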